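\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\usc}{\mathit{USC}_b}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title[A H\"ormander theorem for nonlinear diffusions]
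{A H\"ormander Theorem for Nonlinear Diffusions\\ with Rounded Drift Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the sublinear semigroup of a diffusion with uncertain drift and a
known, smooth, possibly degenerate volatility. The sets of admissible drifts
are assumed to be rounded: each is the sum of a compact convex set and a ball
of fixed positive radius. For real analytic data, under standard bounds on the
coefficients, we prove that the semigroup is strong Feller if and only if the
symbols of the noise fields and their iterated Poisson brackets with each
other and with the nonlinear Hamiltonian have no common zero. The condition
remains sufficient for smooth data. In particular, uncertainty can spread the
smoothing effect of one Brownian motion over any number of dimensions.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{nonlinear diffusion with uncertain drift} assigns to each starting
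point $x\in\R^d$ the upper expectation over a set $\cR(x)$ of laws. Here,
$\cR(x)$ consists of the laws of all processes with
\begin{equation}\label{eq:sde}
dX_t=v_t\,dt+\sum_{i=1}^nV_i(X_t)\circ dW^i_t,\qquad v_t\in K(X_t),\qquad X_0=x,
\end{equation}
where $W$ is a Brownian motion and the sets $K(x)$ are compact and convex. By
dynamic programming, the operators
\begin{equation}\label{eq:T}
T_t(\psi)(x):=\sup_{P\in\cR(x)}E^P\big[\psi(X_t)\big]
\end{equation}
form a sublinear semigroup. Its Kolmogorov equation is
\[
\partial_tu=\tfrac12\sum_{i=1}^nV_i^2u+H(x,\nabla u),\qquad
H(x,p):=\max_{v\in K(x)}\la v,p\ra .
\]

For uniformly elliptic volatility and bounded continuous coefficients, Criens
and Niemann \cite{CN} proved that $T_t$, $t>0$, turns bounded upper
semicontinuous functions into uniformly continuous ones. They select an
optimal Markov family and remove its drift by Girsanov's theorem. Uncertain
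elliptic volatility is treated in \cite{CN1d} in dimension one, and Criens
\cite{C} obtained local H\"older regularity for uniformly elliptic models with
measurable coefficients. In these results the noise does all the smoothing,
and the uncertainty is something it has to overcome. We ask whether \emph{the
uncertainty can take part in the smoothing, and how much noise is then needed}.

For a linear diffusion, the drift spreads the noise through Lie brackets.
H\"ormander's condition \cite{Hor} implies the strong Feller property
\cite{IK}, and for analytic coefficients the bracket condition is essentially
necessary for hypoellipticity \cite{Der}. One might expect that a nonlinear
diffusion is smoothing when H\"ormander's condition holds for each fixed value
of the uncertain parameter. This is neither necessary nor sufficient, see
Examples \ref{ex:create} and \ref{ex:cube}.

In this note we identify the correct condition for \emph{rounded} uncertainty,
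meaning that $K(x)$ is the sum of a compact convex set and a ball of fixed
radius $\kappa>0$. Put $h_i(x,p):=\la V_i(x),p\ra$ and consider the iterated
Poisson brackets
\[
h_i,\quad\{h_j,h_i\},\quad\{H,h_i\},\quad\{h_j,\{H,h_i\}\},\quad
\{H,\{H,h_i\}\},\quad\dots
\]
Suppose that the coefficients obey the bounds in Condition \ref{cond:basic}
and that the $V_i$ and $H$ are real analytic, the latter for $p\neq0$. We prove
that \emph{the semigroup is strong Feller if and only if these functions have
no common zero with $p\ne0$} (Theorem \ref{thm:iff}). For sufficiency,
smoothness is enough. If the $V_i$ alone are bracket generating, $H$ need not
be smooth (Theorem \ref{thm:suff}).

When $H$ is linear in $p$, the bracket condition is H\"ormander's, and at least
$d$ brackets are needed. In the nonlinear case one bracket may be nonzero in
all directions $p$ at once. For instance, the semigroup of
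\[
\partial_tu=\tfrac12\partial_{x_1}^2u+(2+\sin x_1)|\nabla u|
\]
is strong Feller in every dimension. For this equation optimal laws cannot in
general be selected even weakly continuously, so the route through strong
Feller selections taken in \cite{CN} is closed. Our proof is a pursuit
argument. Given an admissible process, we start a second one nearby, perturb
its control at random to place it ahead of the first, and then steer it to an
exact meeting.

We close with related work and the origin of our tools. The closest result for
degenerate sublinear semigroups that we know is due to Huang and Yang
\cite{HY}. They prove gradient estimates for kinetic equations driven by
$G$-Brownian motion, where the component without noise has a known linear
drift. Superquadratic Hamiltonians regularize without any help from noise
\cite{CS}, but this mechanism is absent for our Hamiltonians, which grow
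linearly. In deterministic control, singular extremals are known to govern the
failure of Lipschitz continuity of the minimum time function \cite{ACS}; the
characteristic curves of Section \ref{sec:suff} play a similar role. We use
Bismut's variation of the noise \cite{Bis}, coupling by change of measure
\cite{ATW}, and the pathwise Doob--Meyer argument of \cite{FS,HP}. Our steering
rule is a variant of parallel pursuit \cite{Pet}. As in the linear theory,
necessity starts from Nagano's theorem \cite{Nag}. To our knowledge, a bracket
criterion involving the nonlinear Hamiltonian has not been given for the
strong Feller property before.

\section{Main Results}

\subsection{The Setting}
We write $B_r(z)$ for closed Euclidean balls, $\B:=B_1(0)\subset\R^d$, and
$A^*$ for the transpose of a matrix $A$. The data are a nonempty compact
metrizable space $F$, a map $b\colon F\times\R^d\to\R^d$, a number
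$\kappa\ge0$, and vector fields $V_1,\dots,V_n$ on $\R^d$, which are the
columns of a matrix $\sigma$.

\begin{condition}\label{cond:basic}\quad
\begin{enumerate}
\item[(i)] The $V_i$ are smooth and bounded, with bounded derivatives of all
orders.
\item[(ii)] The map $b$ is continuous and differentiable in $x$, and $D_xb$ is
continuous and bounded on $F\times\R^d$.
\item[(iii)] Each set $K_0(x):=b(F,x)$ is convex.
\end{enumerate}
\end{condition}

The admissible drifts and the Hamiltonian are
\[
K(x):=K_0(x)+\kappa\B,\qquad H(x,p)=\max_{f\in F}\la b(f,x),p\ra+\kappa|p|.
\]
Let $\cR(x)$ be the set of laws of solutions to \eqref{eq:sde} on arbitrary
filtered probability spaces, with $v$ progressively measurable. Martingale
representation and the convexity of $K(x)$ show that this agrees with the
formulation in \cite{CN}, the differential characteristics being prescribed by
\[
\Theta(x):=\Big(K(x)+\tfrac12\sum_{i=1}^nDV_i(x)V_i(x)\Big)
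\times\{\sigma\sigma^*(x)\}.
\]

\begin{remark}
Roundedness, that is $\kappa>0$, can be read off from $H$. Suppose that a
support function $H$ is smooth for $p\neq0$, that $D_x\nabla_pH$ is bounded and
that $p\mapsto H(x,p)-\kappa|p|$ is convex. Then $H$ has the above form: take
for $F$ the probability measures on the unit sphere and
$b(f,x):=\int(\nabla_pH(x,e)-\kappa e)\,f(de)$.
\end{remark}

\subsection{The Semigroup and its Feller Properties}
Under Condition \ref{cond:basic}, the graph of $\Theta$ is closed and the sets
$\cR(x)$ are nonempty. Therefore the operators \eqref{eq:T} preserve the class
of bounded upper semianalytic functions, which contains the bounded Borel
functions, and $T_{s+t}=T_sT_t$ on this class. See
\cite[Proposition~3.6]{CNj}, which builds on \cite{Hol,NvH}.

\begin{definition}
The semigroup is called
\begin{enumerate}
\item[(a)] \emph{strong $\usc$--Feller} if $T_t(\psi)$ is continuous for all
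$t>0$ and all bounded upper semicontinuous $\psi$;
\item[(b)] \emph{strong Feller} if the same holds for all bounded upper
semianalytic $\psi$;
\item[(c)] \emph{ultra Feller} if, for each $t>0$, the functions $T_t(\psi)$
with $\psi$ upper semianalytic and $|\psi|\le1$ are equicontinuous at every
point.
\end{enumerate}
\end{definition}

Clearly (c) implies (b), and (b) implies (a).

\subsection{The Bracket Criterion}
Let $\Z:=\R^d\times(\R^d\setminus\{0\})$. For smooth functions $g,k$ of
$(x,p)\in\Z$, the Hamiltonian vector field and the Poisson bracket are
\[
\vec g:=(\nabla_pg,-\nabla_xg),\qquad
\{g,k\}:=\vec g\,k=\la\nabla_pg,\nabla_xk\ra-\la\nabla_xg,\nabla_pk\ra .
\]
For vector fields $U,V$ one has $\{\la U,p\ra,\la V,p\ra\}=\la[U,V],p\ra$. If
$H$ is smooth on $\Z$, let $\cP$ be the smallest set of functions that contains
$h_1,\dots,h_n$ and is stable under $g\mapsto\{H,g\}$ and $g\mapsto\{h_i,g\}$,
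$1\le i\le n$.

\begin{condition}[Poisson Brackets]\label{cond:P}
The function $H$ is smooth on $\Z$, and the functions in $\cP$ have no common
zero in $\Z$.
\end{condition}

\begin{condition}[Lie Brackets]\label{cond:L}
The fields $V_1,\dots,V_n$ and their iterated Lie brackets span $\R^d$ at every
point.
\end{condition}

\begin{theorem}\label{thm:suff}
Assume Condition \ref{cond:basic} and $\kappa>0$. If Condition \ref{cond:P} or
Condition \ref{cond:L} holds, then $(T_t)_{t\ge0}$ is ultra Feller.
\end{theorem}

Our main result says that Condition \ref{cond:P} is sharp.

\begin{theorem}\label{thm:iff}
Assume Condition \ref{cond:basic} and $\kappa>0$. Let $V_1,\dots,V_n$ be real
analytic, and let $H$ be real analytic on $\Z$. Then the following are
equivalent:
\begin{enumerate}
\item[(i)] the functions in $\cP$ have no common zero in $\Z$;
\item[(ii)] $(T_t)_{t\ge0}$ is ultra Feller;
\item[(iii)] $(T_t)_{t\ge0}$ is strong Feller;
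\item[(iv)] $(T_t)_{t\ge0}$ is strong $\usc$--Feller.
\end{enumerate}
\end{theorem}

\begin{remark}
The bracket conditions are pointwise, and the conclusion is local. We obtain
neither a rate nor uniform continuity on all of $\R^d$. We also leave open
whether Theorem \ref{thm:suff} holds for $\kappa=0$.
\end{remark}

\subsection{Applications and Examples}
We write $\partial_j$ for the coordinate vector fields.

\begin{example}[Uncertainty creates smoothing]\label{ex:create}
Let $d\ge2$, $n=1$, $V_1=\partial_1$ and $K(x)=(2+\sin x_1)\B$. This
corresponds to $F=\B$, $b(f,x)=(1+\sin x_1)f$ and $\kappa=1$. Since
\[
\{H,h_1\}=-|p|\cos x_1,\qquad\{h_1,\{H,h_1\}\}=|p|\sin x_1,
\]
the semigroup is ultra Feller. Yet for $d\ge3$ none of the linear diffusions
with drift $(2+\sin x_1)e$, $e\in\B$, is strong Feller, because it conserves
$\la q,X\ra$ for $q$ orthogonal to $e$ and $\partial_1$. For $K\equiv\B$, all
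of $\cP$ vanishes on $\{p_1=0\}$, and the strong Feller property fails.

We return to $K(x)=(2+\sin x_1)\B$, fix $t>0$ and put
$\psi(x):=\arctan|x_2|$. We claim that no family of maximizers
$P_x\in\cR(x)$ in \eqref{eq:T} has weakly continuous marginals
$x\mapsto P_x\circ X_t^{-1}$. If $x_2>0$, replacing the second drift component
by its absolute value preserves admissibility, does not decrease $|X^2_t|$, and
increases it strictly on $\{X^2_t<0\}$. Hence $X_t^2\ge0$ almost surely under
$P_x$. Likewise $X^2_t\le0$ if $x_2<0$. Weak continuity would force $X^2_t=0$
under $P_0$, whereas $T_t(\psi)(0)\ge\arctan t$.
\end{example}

Next, H\"ormander's smoothing survives small spherical uncertainty.

\begin{corollary}\label{cor:small}
Let $V_0,\dots,V_n$ satisfy part \textup{(i)} of Condition \ref{cond:basic}.
Suppose that there are finitely many fields $U_l$ of the form
$[V_{j_1},[\dots,[V_{j_k},V_i]\dots]]$, with $k\ge0$, $0\le j_1,\dots,j_k\le n$
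and $1\le i\le n$, such that
\[
\inf_{x\in\R^d,\ |p|=1}\ \sum_l\la U_l(x),p\ra^2>0 .
\]
Then the semigroup with $K(x)=V_0(x)+\kappa\B$ is ultra Feller for all
sufficiently small $\kappa>0$.
\end{corollary}

\begin{proof}
Here $H=\la V_0,p\ra+\kappa|p|$. The element of $\cP$ built in the same way as
$U_l$ is a polynomial in $\kappa$. Its constant term is $\la U_l,p\ra$, and its
coefficients are bounded on $\{|p|=1\}$. By homogeneity in $p$, Condition
\ref{cond:P} holds for small $\kappa$.
\end{proof}

Both the size and the shape of the ball matter in this corollary.

\begin{example}[One exceptional radius]
Let $d=2$, $n=1$, $V_1=\partial_1$, $V_0=(\sin x_1\sin x_2-1)\partial_2$ and
$K=V_0+\kappa\B$ with $\kappa>0$. Then \emph{the semigroup is strong Feller if
and only if $\kappa\neq1$}.

Indeed, $\cP$ contains $p_1$, $-p_2\cos x_1\sin x_2$ and $p_2\sin x_1\sin x_2$,
whose common zero set is $\{p_1=\sin x_2=0\}$. On this set, the brackets of $H$
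with the last two functions are
\[
-(\kappa|p_2|-p_2)\cos x_1\cos x_2,\qquad(\kappa|p_2|-p_2)\sin x_1\cos x_2 .
\]
They do not both vanish if $\kappa\ne1$. If $\kappa=1$, then $\vec H$ and
$\vec h_1$ are tangent to $\{p_1=x_2=0,\ p_2>0\}$, so all of $\cP$ vanishes
there. Theorem \ref{thm:iff} gives the claim.
\end{example}

\begin{example}[Balls and cubes]\label{ex:cube}
Let $d=3$, $n=1$, $V_1=\partial_1$ and
$V_0=\sin x_1\,\partial_2+\cos x_2\,\partial_3$. For any constant $f\in\R^3$,
bracketing $V_0+f$ with $V_1$ yields, up to sign, $U=c(x_1)\partial_2$ with
$c=\cos$ and $c=\sin$. Modulo $\partial_2$,
\[
[U,V_0+f]=-c(x_1)\sin x_2\,\partial_3,\qquad
[U,[U,V_0+f]]=-c(x_1)^2\cos x_2\,\partial_3 .
\]
So each drift $V_0+f$ satisfies H\"ormander's condition, uniformly in $x$ by
periodicity. In particular, $K=V_0+\kappa\B$ gives an ultra Feller semigroup
for small $\kappa>0$.

In contrast, the strong $\usc$--Feller property fails for
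$K=V_0+[-\eps,\eps]^3+\kappa\B$, for all $\eps>0$ and $\kappa\ge0$. To see
this, let $A:=\{x_3\ge(1+\eps+\kappa)t\}$. Starting from the origin, the drift
$(0,0,1+\eps+\kappa)$ is admissible as long as $|W|\le\eps$. Thus
$T_t(1_A)(0)>0$, while $T_t(1_A)(x)=0$ whenever $x_3<0$.
\end{example}

\section{Proof of Theorem \ref{thm:suff}}\label{sec:suff}

\subsection{Removing the Noise}\label{sec:flow}
Let $\varphi$ be the stochastic flow of
$d\varphi_t=\sum_iV_i(\varphi_t)\circ dW^i_t$, $\varphi_0=\mathrm{id}$. We
recall some facts from \cite[Chapters 3 and 4]{Kun}. Almost surely, each
$\varphi_t$ is a smooth diffeomorphism, and all its space derivatives are
jointly continuous in time and space. Put $M_t(\xi):=D\varphi_t(\xi)^{-1}$. By
the It\^o--Wentzell formula, an adapted process $X_t=\varphi_t(\xi_t)$ solves
the equation in \eqref{eq:sde} if and only if $\xi$ is absolutely continuous
with $\dot\xi_t=M_t(\xi_t)v_t$. For $(f,e)\in F\times\B$, define
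\[
\hat b_t(\xi,f,e):=M_t(\xi)\big(b(f,\varphi_t(\xi))+\kappa e\big),\qquad
\Psi_t(\xi,\pi):=\big(\varphi_t(\xi),M_t(\xi)^*\pi\big),
\]
and
\begin{equation}\label{eq:Ht}
H_t(\xi,\pi):=H(\Psi_t(\xi,\pi))
=\max_{(f,e)\in F\times\B}\la\pi,\hat b_t(\xi,f,e)\ra .
\end{equation}
The map $\Psi_t$ is the cotangent lift of $\varphi_t$. It preserves Poisson
brackets, and it is the flow on $\Z$ of
$d\Psi_t=\sum_i\vec h_i(\Psi_t)\circ dW^i_t$.

Given a realization of $\varphi$ and $\delta>0$, call a Lipschitz curve
$\gamma\colon[0,\delta]\to\Z$ \emph{characteristic} if
$h_i(\Psi_t(\gamma_t))=0$ for all $i$ and all $t\in[0,\delta]$. No adaptedness
is required.

\begin{lemma}\label{lem:char}
On an event of probability one, determined by $W$, the following holds for all
$\delta>0$. Under Condition \ref{cond:L} there is no characteristic curve.
Under Condition \ref{cond:P} no characteristic curve solves
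$\dot\gamma_t=\vec H_t(\gamma_t)$.
\end{lemma}

\begin{proof}
Write $W_{s,t}:=W_t-W_s$ and
$\mathbb W^{ij}_{s,t}:=\int_s^tW^i_{s,r}\circ dW^j_r$. Almost surely, and for
all initial points simultaneously, $\Psi$ solves the rough differential
equation driven by $(W,\mathbb W)$, see \cite[Chapters 10, 11 and 17]{FV}.
Thus, outside one null set, for all $s\ge0$, $\zeta\in\Z$ and smooth $g$, as
$t\downarrow s$,
\begin{equation}\label{eq:taylor}
\begin{split}
g(\Psi_t(\zeta))=g(\Psi_s(\zeta))&+\sum_i\{h_i,g\}(\Psi_s(\zeta))W^i_{s,t}\\
&+\sum_{i,j}\{h_i,\{h_j,g\}\}(\Psi_s(\zeta))\mathbb W^{ij}_{s,t}
+O\big((t-s)^{6/5}\big),
\end{split}
\end{equation}
and $\mathbb W_{s,t}=O((t-s)^{4/5})$. By Blumenthal's zero-one law, we may also
assume that for each rational $s$ every vector in $\R^n$ is a cluster point of
$W_{s,t}/\sqrt{t-s}$ as $t\downarrow s$.

Let $\gamma$ be Lipschitz, and let $\mathcal I$ be the set of smooth $g$ with
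$g(\Psi_t(\gamma_t))=0$ on $[0,\delta]$. For $g\in\mathcal I$ and $s<\delta$,
\[
g(\Psi_t(\gamma_s))=g(\Psi_t(\gamma_s))-g(\Psi_t(\gamma_t))=O(t-s).
\]
By \eqref{eq:taylor} with $\zeta=\gamma_s$, we get
$\sum_i\{h_i,g\}(\Psi_s(\gamma_s))W^i_{s,t}=o(\sqrt{t-s})$. So the coefficients
vanish for rational $s$, and by continuity for all $s$. Hence $\mathcal I$ is
stable under each $\{h_i,\cdot\,\}$. Using \eqref{eq:taylor} again, we now
obtain $g(\Psi_t(\gamma_s))=o(t-s)$.

If moreover $H$ is smooth and $\dot\gamma_t=\vec H_t(\gamma_t)$, then $\gamma$
is $C^1$ and
\[
0=g(\Psi_t(\gamma_t))=(t-s)\{H_s,g\circ\Psi_s\}(\gamma_s)+o(t-s).
\]
Since $\Psi_s$ preserves Poisson brackets, $\{H,g\}\in\mathcal I$.

For a characteristic curve, $\mathcal I$ contains all $h_i$. Evaluating the
iterated brackets at $\gamma_0\in\Z$ contradicts the respective condition.
\end{proof}

\subsection{A Pursuit Strategy}
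From now on the hypotheses of Theorem \ref{thm:suff} are in force. Given a
solution to \eqref{eq:sde}, let $v^0_t$ be the point of $K_0(X_t)$ nearest to
$v_t$, and put $e_t:=(v_t-v_t^0)/\kappa\in\B$. Filippov's measurable selection
lemma gives a progressively measurable $f$ with $v^0_t=b(f_t,X_t)$. By the
variational inequality for the nearest point,
\begin{equation}\label{eq:reduced}
\la b(f_t,X_t),e_t\ra=\max_{f\in F}\la b(f,X_t),e_t\ra\quad\text{for a.e. }t.
\end{equation}
Furthermore $X_t=\varphi_t(\xi_t)$, where
\begin{equation}\label{eq:xi}
\dot\xi_t=\hat b_t(\xi_t,f_t,e_t),\qquad\xi_0=x .
\end{equation}

Fix $z\in\R^d$ and $r\in(0,1/2)$. Let $\delta\in(0,r/2)$, to be chosen below,
let $0<\lambda\le r/2$, and let $x,y\in B_{\lambda^2}(z)$. We construct a curve
$\eta$ with $\eta_0=y$ that pursues $\xi$. It depends on a parameter
\[
\theta=(u,w,q)\in C([0,\delta];\R^d)\times C([0,\delta];\R^n)\times\R^d
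\]
whose three components have norm at most one.

\smallskip
\emph{First phase.} For $t\in[0,\delta]$ and $e\in\B$, set
\[
a_t(e):=u_t-\la u_t,e\ra e-\la q,e\ra^-e,
\]
where $c^\pm:=\max(\pm c,0)$. We have $|a_t(e)|\le2$ and
$\la a_t(e),e\ra\le1-|e|^2$, so that $|e+\lambda a_t(e)|^2\le1+4\lambda^2$. On
$[0,\delta]$, let
\[
\tilde e_t:=\frac{e_t+\lambda a_t(e_t)}{\sqrt{1+4\lambda^2}}\in\B,\qquad
\dot\eta_t=\hat b_t(\eta_t,f_t,\tilde e_t)
+\lambda M_t(\eta_t)\sigma(\varphi_t(\eta_t))w_t .
\]

\emph{Second phase.} Put $\alpha(e,\nu):=\la e,\nu\ra^++\frac12(1-|e|)$. On
$[\delta,2\delta]$, let $\dot\eta_t=\hat b_t(\eta_t,f_t,\tilde e_t)$, where
\[
\tilde e_t:=e_t-\alpha(e_t,\nu_t)\nu_t,\qquad
\nu_t:=\frac{D\varphi_t(\eta_t)(\eta_t-\xi_t)}{|D\varphi_t(\eta_t)(\eta_t-\xi_t)|},
\]
until the first time in $[\delta,2\delta]$ at which $\eta=\xi$. From then on,
let $\tilde e=e$, so that the curves stay together. Before the meeting,
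$\tilde e_t$ is the midpoint of $e_t-2\la e_t,\nu_t\ra^+\nu_t\in\B$ and
$e_t-(1-|e_t|)\nu_t\in\B$, so it lies in $\B$. The right-hand side of the
equation for $\eta$ is locally bounded, and locally Lipschitz off
$\{\eta=\xi_t\}$. Thus $\eta$ is uniquely determined. We speak of
\emph{capture} if $\eta_{2\delta}=\xi_{2\delta}$.

\smallskip
Let $G$ be the event that the conclusion of Lemma \ref{lem:char} holds and
\[
|\varphi_t(\xi)-\xi|+\|D\varphi_t(\xi)-I\|+\|D^2\varphi_t(\xi)\|\le\frac r{4d}
\quad\text{for all }t\le2\delta,\ \xi\in B_1(z).
\]
After removing a null set, $G$ is a Borel set of Brownian paths. On $G$, the
functions $\hat b$, $D_\xi\hat b$, $M$ and $M^{-1}$ are bounded over $B_1(z)$
by a constant that does not depend on $\delta$, and $\|M-I\|\le1/(4d)$. Hence
we can fix $\delta$ so small that $\PP(G)\ge1-r$ and, on $G$, for all choices
of $\lambda,x,y,\theta$ and the control:
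\begin{enumerate}
\item[(G1)] $\xi$ and $\eta$ stay in $B_{r/2}(z)$ up to time $2\delta$, so that
their images under $\varphi$ stay in $B_r(z)$;
\item[(G2)] if $\dot\Phi_t=A_t\Phi_t$ and $\Phi_0=I$, where $A$ obeys the
bound for $D_\xi\hat b$, then $\|\Phi_t^{-1}M_t-I\|<d^{-1/2}$ on $B_1(z)$ for
$t\le2\delta$.
\end{enumerate}

Finally, we choose $\theta$ at random. Let $(u^j,w^j)_{j\ge1}$ be dense in the
unit ball of $C([0,\delta];\R^{d+n})$, and let $U_1,U_2,\dots$ be independent
and uniform on $[-1,1]$. With probability $1/2$ take
$\theta=\sum_j2^{-j}U_j(u^j,w^j,0)$. With probability $1/2$ take
$\theta=(0,0,q)$, with $q$ uniform on the $2d$ signed coordinate vectors. Denote
the law of $\theta$ by $\m$.

For a fixed path in $G$, let
\[
I_\lambda:=\inf\m(\theta\colon\text{capture occurs}).
\]
The infimum runs over $x,y\in B_{\lambda^2}(z)$ and all measurable functions
$(f,e)\colon[0,2\delta]\to F\times\B$ for which \eqref{eq:reduced} holds along
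the solution to \eqref{eq:xi}. The essential feature of the next bound is that
it does not depend on $r$ or $\delta$.

\begin{lemma}\label{lem:capture}
On $G$, we have $\liminf_{\lambda\downarrow0}I_\lambda\ge1/(4d)$.
\end{lemma}

\begin{proof}
Fix a path in $G$, a sequence $\lambda_k\downarrow0$, and corresponding points
$x_k,y_k$ and controls $(f^k,e^k)$. It suffices to prove the bound along a
subsequence. By compactness, we may assume that the solutions $\xi^k$ to
\eqref{eq:xi} converge uniformly to some $\xi$, and that the occupation
measures of $t\mapsto(t,f^k_t,e^k_t)$ converge weakly to a measure
\[
\mu=\mu_t(df,de)\,dt\quad\text{on }[0,2\delta]\times F\times\B .
\]
All time marginals are Lebesgue measure, so the restrictions to time intervals
converge as well. Put
\[
X_t:=\varphi_t(\xi_t),\quad A_t:=\int D_\xi\hat b_t(\xi_t,f,e)\,d\mu_t,\quad
\dot\Phi_t=A_t\Phi_t,\quad\Phi_0=I,\quad J_t:=D\varphi_t(\xi_t)\Phi_t .
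\]
Then $\dot\xi_t=\int\hat b_t(\xi_t,f,e)\,d\mu_t$. The difference of the two
sides of \eqref{eq:reduced} is continuous and of one sign, so
\begin{equation}\label{eq:reducedlim}
\la b(f,X_t),e\ra=\max_{f'\in F}\la b(f',X_t),e\ra\qquad\mu\text{-a.e.}
\end{equation}
None of these objects depends on $\theta$.

\smallskip
\emph{Step 1: Linearization.} Fix $\theta$, let $\eta^k$ be the pursuing curve,
and put
\[
\zeta^k:=\eta^k-\xi^k,\qquad
A^k_t:=\int_0^1D_\xi\hat b_t(\xi^k_t+s\zeta^k_t,f^k_t,e^k_t)\,ds .
\]
On $[0,\delta]$ we have
\begin{equation}\label{eq:ph1}
\dot\zeta^k_t=A^k_t\zeta^k_t+\lambda_kM_t(\eta^k_t)
\big(\kappa a_t(e^k_t)+\sigma(\varphi_t(\eta^k_t))w_t\big)+O(\lambda_k^2),
\end{equation}
and on $[\delta,2\delta]$, before the meeting,
\begin{equation}\label{eq:ph2}
\dot\zeta^k_t=A^k_t\zeta^k_t-
\frac{\kappa\,\alpha(e^k_t,\nu^k_t)}{|D\varphi_t(\eta^k_t)\zeta^k_t|}\,\zeta^k_t .
\end{equation}
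Since $|\zeta^k_0|\le2\lambda_k^2$ and $\alpha\geq0$, Gronwall's lemma gives
$|\zeta^k|\le C\lambda_k$ on $[0,2\delta]$. Here and below, $C$ denotes
constants independent of $k$. It follows that $\int_0^tA^k\to\int_0^tA$ for
every $t$. The $A^k$ are uniformly bounded, so their fundamental solutions
$\Phi^k$ converge uniformly to $\Phi$. Variation of constants in \eqref{eq:ph1}
yields
\[
\rho^k:=\lambda_k^{-1}(\Phi^k_\delta)^{-1}\zeta^k_\delta\ \longrightarrow\
\rho(\theta):=\int_0^\delta\!\!\int
J_t^{-1}\big(\kappa a_t(e)+\sigma(X_t)w_t\big)\,d\mu_t\,dt .
\]

\emph{Step 2: A criterion for capture.} We claim that capture occurs for all
large $k$ if
\[
S(\theta):=\int_\delta^{2\delta}\!\!\int
\big(\la e,J_t\rho(\theta)\ra^++1-|e|\big)\,d\mu_t\,dt>0 .
\]
Suppose that it fails for infinitely many $k$. For these $k$, equation
\eqref{eq:ph2} holds on all of $[\delta,2\delta]$. It implies
$\frac d{dt}|\zeta^k_t|\le C|\zeta^k_t|-\alpha(e^k_t,\nu^k_t)/C$, and hence
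\[
\int_\delta^{2\delta}\alpha(e^k_t,\nu^k_t)\,dt\le C\lambda_k .
\]
The last term in \eqref{eq:ph2} is a scalar multiple of $\zeta^k_t$. Therefore
$\zeta^k_t$ is a positive multiple of $\Phi^k_t\rho^k$, and the bounded vector
$D\varphi_t(\eta^k_t)\Phi^k_t\rho^k$ is a positive multiple of $\nu^k_t$.
Consequently,
\[
\int_\delta^{2\delta}\big(\la e^k_t,D\varphi_t(\eta^k_t)\Phi^k_t\rho^k\ra^+
+1-|e^k_t|\big)\,dt\le C\lambda_k .
\]
In the limit, $S(\theta)=0$. This proves the claim. By Fatou's lemma, it
remains to show that $\m(S>0)\ge1/(4d)$.

\smallskip
\emph{Step 3: Getting ahead.} Pick $(t_0,f_0,e_0)$ in the support of the
restriction of $\mu$ to times in $[\delta,2\delta]$. The integrand of $S$ is
continuous and nonnegative, so $S(\theta)>0$ whenever the integrand is positive
at this point. If $|e_0|<1$, this is the case for all $\theta$. So let
$|e_0|=1$, and put
\[
p:=J_{t_0}^*e_0\ne0,\qquad p_t:=(J_t^{-1})^*p,\qquad\pi_t:=(\Phi_t^{-1})^*p .
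\]
Note that $\Psi_t(\xi_t,\pi_t)=(X_t,p_t)$. We have $S(\theta)>0$ as soon as
\[
\ell(\theta):=\la p,\rho(\theta)\ra=\int_0^\delta\!\!\int
\la p_t,\kappa a_t(e)+\sigma(X_t)w_t\ra\,d\mu_t\,dt>0 .
\]

The map $(u,w)\mapsto\ell(u,w,0)$ is a continuous linear functional. If it is
nonzero, then $\sum_j2^{-j}U_j\ell(u^j,w^j,0)$ is symmetric and has no atoms.
In this case $\m(\ell>0)\ge1/4$, and we are done.

Suppose that the functional vanishes. Varying $w$ gives $\sigma(X_t)^*p_t=0$ on
$[0,\delta]$, so $(\xi,\pi)$ is a characteristic curve. By Lemma
\ref{lem:char} this is impossible under Condition \ref{cond:L}, so Condition
\ref{cond:P} holds. Varying $u$ gives $\int(p_t-\la p_t,e\ra e)\,d\mu_t=0$ for
a.e.\ $t\le\delta$. Taking the scalar product with $p_t$ and using $|e|\le1$,
we find that
\[
e=\pm p_t/|p_t|\qquad\mu\text{-a.e. on }\{t\le\delta\}.
\]
Let $N$ be the set of $(t,f,e)$ with $t\le\delta$ and $e=-p_t/|p_t|$.

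We claim that $\mu(N)>0$. Otherwise, by \eqref{eq:reducedlim}, for a.e.\
$t\le\delta$ and $\mu_t$-a.e.\ $(f,e)$, the maximum in \eqref{eq:Ht} at
$(\xi_t,\pi_t)$ is attained at $(f,e)$. The nonnegative $C^1$ function
\[
(\xi',\pi')\mapsto H_t(\xi',\pi')-\la\pi',\hat b_t(\xi',f,e)\ra
\]
then vanishes at $(\xi_t,\pi_t)$, and so does its gradient. Integrating against
$\mu_t$, we get
\[
\dot\xi_t=\nabla_\pi H_t(\xi_t,\pi_t),\qquad
\dot\pi_t=-A_t^*\pi_t=-\nabla_\xi H_t(\xi_t,\pi_t).
\]
This contradicts Lemma \ref{lem:char}.

Choose a signed coordinate vector $q$ with $\la q,p\ra\ge d^{-1/2}|p|$. By
(G2), $\la q,p_t\ra>0$ for all $t$. For $\theta=(0,0,q)$, the quantity
$\la p_t,a_t(e)\ra$ equals $0$ if $e=p_t/|p_t|$, and equals $\la q,p_t\ra$ if
$e=-p_t/|p_t|$. Hence
\[
\ell(0,0,q)=\kappa\int_N\la q,p_t\ra\,d\mu>0 .
\]
The point $(0,0,q)$ has $\m$-mass $1/(4d)$, which finishes the proof.
\end{proof}

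\subsection{Decay of the Oscillation}
We write $\osc_B\chi:=\sup_B\chi-\inf_B\chi$ and $c:=1/(8d)$.

\begin{proposition}\label{prop:osc}
For all $z\in\R^d$ and $r\in(0,1/2)$ there are $\tau,\eps\in(0,r)$ such that
every upper semianalytic $\chi\colon\R^d\to[0,1]$ satisfies
\[
\osc_{B_\eps(z)}T_\tau(\chi)\le(1-c)\osc_{B_r(z)}\chi+2r .
\]
\end{proposition}

\begin{proof}
With convergence in measure, the controls form a Polish space. Solutions to the
ordinary differential equations above depend measurably on their data, so both
capture and \eqref{eq:reduced} are Borel conditions. Hence $I_\lambda$ is a
lower semianalytic, and thus universally measurable, function of the Brownian
path \cite[Proposition~7.47]{BS}. Since $\PP(G)>1/2$, Lemma \ref{lem:capture}
and Fatou's lemma provide $\lambda\in(0,r/2]$ with $E[I_\lambda1_G]>c$. Put
$\tau:=2\delta$ and $\eps:=\lambda^2$.

Let $x,y\in B_\eps(z)$ and $P\in\cR(x)$. Realize $P$ as the law of a process
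$X$ whose control $(f,e)$ satisfies \eqref{eq:reduced}, and apply the pursuit
strategy path by path. By Fubini's theorem there is a \emph{deterministic}
$\theta$ with
\[
\PP(G\cap\{\text{capture}\})\ge c .
\]
For this $\theta$, the strategy uses only the past of $\varphi$ and $(f,e)$.
We set $\tilde e=e$ after time $\tau$, and also after $\xi$ or $\eta$ has left
$B_1(z)$, which cannot happen before $\tau$ on $G$. Then $\tilde e$ is a
progressively measurable $\B$-valued process. Let $Y$ solve
\[
dY_t=\big(b(f_t,Y_t)+\kappa\tilde e_t\big)dt+\sigma(Y_t)\circ d\widetilde W_t,
\qquad Y_0=y,\qquad\widetilde W_t:=W_t+\lambda\int_0^{t\wedge\delta}w_s\,ds .
\]
By pathwise uniqueness, $Y_t=\varphi_t(\eta_t)$ for $t\le\tau$ on $G$.

By Girsanov's theorem, $\widetilde W$ is a Brownian motion under a measure
$\mathbb Q$ whose density $L$ with respect to $\PP$ satisfies
$E|L-1|\le(e^{\lambda^2}-1)^{1/2}\le r$. The $\mathbb Q$-law of $Y$ belongs to
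$\cR(y)$. Therefore
\[
E^P[\chi(X_\tau)]-T_\tau(\chi)(y)\le E\big[\chi(X_\tau)-\chi(Y_\tau)\big]+r .
\]
On $G$, both $X_\tau$ and $Y_\tau$ lie in $B_r(z)$, and they coincide in case
of capture. Since $\PP(G^c)\le r$, the right-hand side is at most
$(1-c)\osc_{B_r(z)}\chi+2r$. Now take the supremum over $P$, $x$ and $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
Fix $t>0$ and $z\in\R^d$. For $0<r<t$, let
\[
\omega(r):=\sup\Big\{\osc_{B_r(z)}T_s(\psi)\colon|s-t|\le r,\
\psi\colon\R^d\to[0,1]\text{ upper semianalytic}\Big\}.
\]
This function is nondecreasing and bounded by one. For $r<\min(t,1)/2$ and
$|s-t|\le r$, apply Proposition \ref{prop:osc} to $\chi=T_{s-\tau}(\psi)$. The
semigroup property gives
\[
\omega(0+)\le\omega(\eps)\le(1-c)\,\omega(2r)+2r .
\]
Letting $r\downarrow0$, we get $\omega(0+)\le(1-c)\,\omega(0+)$, so
$\omega(0+)=0$. Since $T_t$ commutes with increasing affine maps of the values,
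this is the ultra Feller property.
\end{proof}

\section{Proof of Theorem \ref{thm:iff}}

Throughout this section, Condition \ref{cond:basic} holds, the $V_i$ and $H$
are real analytic, and the functions in $\cP$ have a common zero. We construct
a compact set that can be hit with high probability from one point, but only
with low probability from certain points arbitrarily close to it.

\begin{lemma}\label{lem:leaf}
There are $(x_0,p_0)\in\Z$, an embedded submanifold $O\subset\R\times\Z$
through $(0,x_0,p_0)$, a compact neighborhood $O_0$ of this point in $O$, and a
constant $C_0>0$ with the following properties. The fields $\partial_t+\vec H$
and $\vec h_1,\dots,\vec h_n$ are tangent to $O$, and
\begin{equation}\label{eq:normal}
|\la p,y-x\ra|\le C_0|y-x|^2\quad\text{whenever }(t,x,p),(t,y,p')\in O_0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathfrak g$ be the Lie algebra generated by these fields. The commutator
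of $\vec g$ and $\vec k$ is the Hamiltonian field of $\{g,k\}$. Hence
$\mathfrak g$ is spanned by $\partial_t+\vec H$ and the fields $\vec g$ with
$g\in\cP$. Nagano's theorem \cite{Nag} states that, for a Lie algebra of
analytic vector fields, every point lies on a connected immersed analytic
submanifold whose tangent space at each of its points consists of the values of
the Lie algebra. Let $\Lambda$ be such a submanifold for $\mathfrak g$ through
a common zero of $\cP$.

For $g\in\cP$, all iterated derivatives of $g$ along elements of $\mathfrak g$
are linear combinations of elements of $\cP$, so they vanish at this zero. By
analyticity, $g=0$ on $\Lambda$. The function $H$ and all $g\in\cP$ are
positively homogeneous of degree one in $p$. By Euler's identity, the one-form
$\la p,dx\ra-H\,dt$ takes the value $0$ on $\partial_t+\vec H$ and the value
$g$ on $\vec g$. It therefore vanishes on the tangent spaces of $\Lambda$.

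Let $\Pi(t,x,p):=(t,x)$, and choose a point of $\Lambda$ at which
$\Pi|_\Lambda$ has maximal rank. After translating $\Lambda$ in time, this
point has the form $(0,x_0,p_0)$. By the constant rank theorem, it has an
embedded open neighborhood $O$ in $\Lambda$ that $\Pi$ maps submersively onto
an embedded submanifold $\Sigma\subset\R^{1+d}$. For $(t,x,p)\in O$, the vector
$(-H(x,p),p)$ is then normal to $\Sigma$ at $(t,x)$. Let $O_0$ be a compact
neighborhood of $(0,x_0,p_0)$ in $O$. A chord between two points of the compact
set $\Pi(O_0)\subset\Sigma$ has a normal component bounded by a constant times
its squared length. This is \eqref{eq:normal}.
\end{proof}

\begin{proposition}\label{prop:jump}
For all sufficiently small $\delta>0$, the compact set
$A_\delta:=\{y\colon(\delta,y,p)\in O_0\text{ for some }p\}$ satisfies
\[
T_\delta(1_{A_\delta})(x_0)\ge\tfrac34,\qquad
\limsup_{\eps\downarrow0}T_\delta(1_{A_\delta})(x_0-\eps p_0)\le\tfrac14 .
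\]
\end{proposition}

\begin{proof}
We use the notation of Section \ref{sec:flow}. Let $\gamma=(\xi,\pi)$ be the
local solution to $\dot\gamma_t=\vec H_t(\gamma_t)$ with $\gamma_0=(x_0,p_0)$,
and put $(X_t,p_t):=\Psi_t(\gamma_t)$. By the It\^o--Wentzell formula, and
since $\Psi_t$ preserves Poisson brackets,
\[
d(X_t,p_t)=\vec H(X_t,p_t)\,dt+\sum_i\vec h_i(X_t,p_t)\circ dW^i_t .
\]
By the tangency in Lemma \ref{lem:leaf}, $(t,X_t,p_t)$ stays in $O_0$ up to a
strictly positive stopping time $\varrho$ of $W$. The drift of $X$ is
$\nabla_pH(X_t,p_t)$, which lies in $K(X_t)$ because $H$ is the support
function of $K$. Continuing $X$ after $\varrho$ with a constant control, we
obtain a law in $\cR(x_0)$. For small $\delta$, the event
\[
G_\delta:=\{\varrho>\delta\}\cap
\Big\{\sup_{t\le\delta}\|\varphi_t-\mathrm{id}\|_{C^3(B_1(x_0))}\le\tfrac12\Big\}
\]
has probability at least $3/4$, and $X_\delta\in A_\delta$ on it. This proves
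the first inequality.

Now let $Y$ be any solution to \eqref{eq:sde} with $Y_0=x_0-\eps p_0$, and
construct the above objects from the Brownian motion that drives $Y$. We show
that $Y_\delta\notin A_\delta$ on $G_\delta$, provided that $\delta$ and $\eps$
are below thresholds that do not depend on $Y$. Put
$\eta_t:=\varphi_t^{-1}(Y_t)$ and $\zeta:=\eta-\xi$. By \eqref{eq:Ht}, for
a.e.\ $t$,
\begin{equation}\label{eq:support}
\la\pi',\dot\eta_t\ra\le H_t(\eta_t,\pi')\quad\text{for all }\pi'\ne0 .
\end{equation}

Let $Q:=B_1(x_0)\times B_{|p_0|/2}(p_0)$. There is a deterministic constant
$C$, independent of $\delta$, such that on $G_\delta$, for $t\le\delta$, the
first and second derivatives of $H_t$ on $Q$ are bounded by $C$, the speed of
$\eta$ in $B_1(x_0)$ is at most $C$, and
\begin{equation}\label{eq:back}
\la p_t,Y_t-X_t\ra\le\la\pi_t,\zeta_t\ra+C|\zeta_t|^2,\qquad
|Y_t-X_t|\le2|\zeta_t|,
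\end{equation}
as long as $\gamma_t\in Q$ and $\eta_t\in B_1(x_0)$. Here \eqref{eq:back}
follows from Taylor's formula for $\varphi_t$ and from
$D\varphi_t(\xi_t)^*p_t=\pi_t$. Set
\[
N:=2C+8C_0,\qquad N_t:=N(2-t/\delta),\qquad
\beta_t:=\la\pi_t,\zeta_t\ra+\tfrac12N_t|\zeta_t|^2 .
\]
By the speed bounds, for small $\delta$ and $\eps$ both $\gamma_t$ and
$(\eta_t,\pi_t+N_t\zeta_t)$ stay in the convex set $Q$ for $t\le\delta$. We use
\eqref{eq:support}, Hamilton's equations, Euler's identity
$\la\pi_t,\dot\xi_t\ra=H_t(\gamma_t)$ and Taylor's formula to get
\begin{align*}
\dot\beta_t&=\la\dot\pi_t,\zeta_t\ra+\la\pi_t+N_t\zeta_t,\dot\eta_t-\dot\xi_t\ra
-\frac N{2\delta}|\zeta_t|^2\\
&\le H_t(\xi_t+\zeta_t,\pi_t+N_t\zeta_t)-H_t(\gamma_t)
-\la\nabla H_t(\gamma_t),(\zeta_t,N_t\zeta_t)\ra-\frac N{2\delta}|\zeta_t|^2\\
&\le\Big(C(1+4N^2)-\frac N{2\delta}\Big)|\zeta_t|^2 .
\end{align*}
This is nonpositive for small $\delta$. If also $\eps<1/N$, then
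$\beta_\delta\le\beta_0=(N\eps^2-\eps)|p_0|^2<0$. With \eqref{eq:back}, we
conclude that
\[
\la p_\delta,Y_\delta-X_\delta\ra<(C-N/2)|\zeta_\delta|^2
=-4C_0|\zeta_\delta|^2\le-C_0|Y_\delta-X_\delta|^2 .
\]
Since $(\delta,X_\delta,p_\delta)\in O_0$, the bound \eqref{eq:normal} shows
that $Y_\delta\notin A_\delta$. Hence $\PP(Y_\delta\in A_\delta)\le1/4$, which
proves the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Theorem \ref{thm:suff} shows that (i) implies (ii), and
(ii)$\Rightarrow$(iii)$\Rightarrow$(iv) is immediate. If (i) fails, Proposition
\ref{prop:jump} provides a compact set $A_\delta$ for which
$T_\delta(1_{A_\delta})$ is discontinuous. The function $1_{A_\delta}$ is upper
semicontinuous, so (iv) fails.
\end{proof}

\end{document}
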